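# Near-Optimal Cuts of Hierarchical Decompositions with Multiple Annotations Under the Variation of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Known annotations can guide the choice of a flat clustering from a hierarchical one. Navlakha et al. showed that the cut closest to the annotations in variation of information can be found efficiently when each element has one annotation, and that the problem is NP-complete when elements may have several. We determine how well the second problem can be approximated, up to a factor of less than 1.43 in the additive error. Let ρ be the fraction of annotated elements that have several annotations. We give a deterministic polynomial-time algorithm whose error is at most 2.85ρ nats on every tree. Unless P = NP, error (2 + γ)ρ cannot be guaranteed, even on binary trees, where γ > 0 is an absolute constant. We also show that a perfect match can be recognized efficiently with at most two annotations per element. With three, no finite approximation ratio is possible unless P = NP.

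## 1. Introduction

Hierarchical clustering is a common first step in assigning proteins to complexes and DNA sequences to species. It produces a tree whose leaves are the elements. To make predictions, one selects a *node-cut*: a set $K$ of nodes that meets every root-to-leaf path exactly once. The leaf sets of these nodes form a clustering $C_K$.

The VI-Cut method of Navlakha, White, Nagarajan, Pop and Kingsford [13] selects the cut closest to the known annotations in the variation of information (VI) metric [12]. It is exact when no element has two annotations. A protein, however, may belong to several complexes.

Following [13], we ignore unannotated leaves and describe the annotations by sets $A_\ell\subseteq E$, $\ell\in L$, that cover the set $E$ of elements. A clustering $D$ is *compatible* if it arises by giving each element one of its annotations and grouping the elements that receive the same one. There are two resulting problems.

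**Problem 1 (MIN-VI LABEL CHOICE).** *Given a clustering $C$ of $E$ and the annotations, find a compatible $D$ that minimizes $VI(C,D)$.*

**Problem 2 (MIN-VI TREE CUT WITH LABEL CHOICE).** *Given a tree with leaf set $E$ and the annotations, find a node-cut $K$ and a compatible $D$ that minimize $VI(C_K,D)$.*

Navlakha et al. proved that both are NP-complete, and treated Problem 2 with a heuristic. This leaves open whether a provably good cut can be found.

**Our contributions.** We show that it can, and we bound the unavoidable error from both sides. Throughout, logarithms are natural, $n=|E|$, and OPT is the optimum of Problem 2. An element is *flexible* if it has at least two annotations and *fixed* otherwise. We write $\rho$ for the fraction of flexible elements.

**Improvement in finding cuts.** We find a solution of value at most $\mathrm{OPT}+2.85\rho$ in deterministic polynomial time (Theorem 1). The error does not depend on the size or shape of the tree, or on the number of annotations. It vanishes in the case solved by VI-Cut.

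**Improvement in hardness.** For every fixed rational $\rho_0\in(0,1]$, error $(2+\gamma)\rho_0$ is NP-hard to achieve on binary trees with $\rho\le\rho_0$ (Theorem 2). An auxiliary bound shows that this error is achievable for Problem 1. Thus choosing a cut is strictly harder than scoring one, unless P = NP. Deciding whether $\mathrm{OPT}=0$ takes polynomial time with at most two annotations per element and is NP-hard with three (Theorem 3).

### 1.1 Related work: entropy minimization

With a single cluster, Problem 1 is the minimum entropy set cover problem of Halperin and Karp [7]. Cardinal, Fiorini and Joret [1] proved that the greedy algorithm solves that problem within 1 nat and that every smaller constant error is NP-hard. Replicating the elements under a star carries their lower bound over to Problem 2. This is the strongest earlier lower bound we know for Problem 2, and we know of no earlier approximation guarantee for it. Liu et al. [10] approximate Tsallis analogues of VI when only the cluster sizes are prescribed, a setting with neither a tree nor annotation sets.

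Running the greedy algorithm separately in each cluster is not enough. Take $n$ singleton clusters, each with a private annotation and one annotation shared by all. Choosing the shared annotation everywhere gives distance $\ln n$, while the optimum is 0.

We build on several known ideas.

- Rounding from the root of a tree downward follows Garg, Konjevod and Ravi [5].
- Our greedy step is analyzed by Chvátal's charging argument [3], which was applied to entropy in [2].
- Makarychev and Sviridenko [11] studied the rounding of linear relaxations with convex load costs.
- Our reduction combines the hardness results of [1] and Petrank [14], using dummy annotations in the manner of [8].
- The auxiliary bound uses a selection rule resembling the Poisson functional representation [9], and an estimate akin to sieve bounds for random permutations [4].

## 2. Methods

### 2.1 Finding a near-optimal cut

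**Criteria for choosing a clustering.** Recall that $VI(C,D)=2H(C,D)-H(C)-H(D)$, where entropies refer to a uniformly random element. Put $\varphi(x)=x\ln x$ with $\varphi(0)=0$. For $f\ge0$ and $x>0$, put

$$\psi_f(x)=\frac{\varphi(f+x)-\varphi(f)}{x}=1+\int_0^1\ln(f+sx)\,ds. \tag{1}$$

Let $n_v$ be the number of elements under node $v$. Let $f_{\ell v}$ be the number of fixed elements under $v$ with annotation $\ell$, and let $f_\ell$ be this number for the root. Define

$$F=\sum_\ell\varphi(f_\ell),\qquad q(v)=\varphi(n_v)-2\sum_\ell\varphi(f_{\ell v}).$$

Suppose a solution gives annotation $\ell$ to $X_{\ell v}$ flexible elements under $v\in K$, and let $X_\ell=\sum_{v\in K}X_{\ell v}$. Expanding the entropies gives

$$n\,VI(C_K,D)=F+\sum_{v\in K}q(v)+\sum_{\ell,\,v\in K}X_{\ell v}\big[\psi_{f_\ell}(X_\ell)-2\psi_{f_{\ell v}}(X_{\ell v})\big], \tag{2}$$

where terms with $X_{\ell v}=0$ are omitted. When $\rho=0$, the last sum is empty and the dynamic program of [13] applies. In general, the totals $X_\ell$ link distant parts of the tree.

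**A linear relaxation.** An *option at $v$* is a tuple $\alpha=(\ell,v,j,m)$ with integers $1\le j\le m\le n$. It stands for the event that $v\in K$, $X_{\ell v}=j$ and $X_\ell=m$. In a sum over options, $\ell,v,j,m$ denote the components of $\alpha$.

We use a nonnegative variable $y_v$ for each node and $x_\alpha$ for each option. We also use a nonnegative variable $z_{\alpha e}$ for each flexible $e\in A_\ell$ under $v$. Abbreviate $s_v=1-\sum_w y_w$, where $w$ ranges over the proper ancestors of $v$. We minimize

$$F+\sum_v y_vq(v)+\sum_\alpha jx_\alpha\big[\psi_{f_\ell}(m)-2\psi_{f_{\ell v}}(j)\big] \tag{3}$$

subject to

$$\sum_{v\in P}y_v=1\quad\text{for each root-to-leaf path }P, \tag{4}$$

$$z_{\alpha e}\le x_\alpha,\qquad \sum_e z_{\alpha e}=jx_\alpha\quad\text{for each }\alpha, \tag{5}$$

$$\sum_{\alpha\text{ at }v}z_{\alpha e}=y_v\quad\text{for each }v\text{ and each flexible }e\text{ under }v, \tag{6}$$

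$$\sum_{\substack{\alpha\text{ with annotation }\ell\\ \text{strictly below }w}}\frac jm\,x_\alpha\le s_w-y_w\quad\text{for each }\ell\text{ and each node }w. \tag{7}$$

The indicator variables of any solution are feasible. For (7), note that the shares $j/m$ of one annotation sum to at most 1, and none lies strictly below $w$ unless the cut does. By (2), the optimum of (3) is therefore at most $n\cdot\mathrm{OPT}$.

Fix an optimal solution of this program. Put $p_v=y_v/s_v$, or $p_v=1$ if $s_v=0$. Let $\tau_v$ be the sum of $p_w$ over the proper ancestors $w$ of $v$.

The *random cut* starts at the root. On reaching $v$, it selects $v$ with probability $p_v$ and otherwise continues independently in every child. It reaches $v$ with probability $s_v$ and selects $v$ with probability $y_v$. By (4), the result is a node-cut.

**A potential function.** Flexible elements will be labeled in batches. A *batch of type* $(\alpha,k)$, where $1\le k\le j$, consists of $k$ flexible elements of $A_\ell$ under $v$, all of which receive annotation $\ell$.

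A *profile* for $K$ assigns a number $\nu(\alpha,k)\ge0$ to each type at a node of $K$. In the *actual* profile of a labeling by batches, $\nu(\alpha,k)$ counts the elements in batches of that type. In the *fractional* profile, $\nu(\alpha,k)=x_\alpha/y_v$ for every $1\le k\le j$.

For a profile $\nu$ and a node $v\in K$, let

$$u_{\ell v}=\sum_{\alpha=(\ell,v,j,m)}\ \sum_{k=1}^j\frac{\nu(\alpha,k)}m,\qquad Y_{\ell v}=\sum_{w\in K\setminus\{v\}}u_{\ell w}.$$

Thus $Y_{\ell v}$ measures the use of $\ell$ by the other clusters. Writing $\omega=k+m(1+\tau_v)$, define

$$\Phi(K,\nu)=F+\sum_{v\in K}q(v)+\sum_{\alpha,k}\nu(\alpha,k)\Big[\psi_{f_\ell}(\omega)+m\psi'_{f_\ell}(\omega)\,(Y_{\ell v}-1-\tau_v)-2\psi_{f_{\ell v}}(k)\Big]. \tag{8}$$

Because $Y_{\ell v}$ omits $v$, the potential is affine in the profile at any one node.

**Algorithm to find the cut and the labels.**

1. Solve the linear program (3)–(7).
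2. Apply the method of conditional expectations to the random cut. This yields a cut $K$ whose potential, with the fractional profile, is at most its mean. Start from that profile.
3. Process the nodes $v\in K$ one at a time. Call the current coefficient of $\nu(\alpha,k)$ in $\Phi$ the *price* of that type. While some flexible element under $v$ is unlabeled, form a batch of unlabeled elements whose type at $v$ has the lowest available price. Then replace the profile at $v$ by the actual one.

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, for every instance of Problem 2, finds a node-cut $K$ and a compatible $D$ with $VI(C_K,D)\le\mathrm{OPT}+2.85\rho$.*

All proofs are in the appendix.

### 2.2 Limits on approximation

The reduction in [13] uses a star, which has only two cuts. Our reduction makes both the cut and the labels hard to choose, in such a way that the two losses add.

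**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. For every fixed rational $\rho_0\in(0,1]$, it is NP-hard to approximate Problem 2 within additive error $(2+\gamma)\rho_0$, even on binary trees with $\rho\le\rho_0$.*

**Theorem 3.** *If every element has at most two annotations, one can decide in polynomial time whether $\mathrm{OPT}=0$. If up to three are allowed, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge\gamma$, even on binary trees.*

### 2.3 Scoring a given clustering

We include the following bound to show that the term $\gamma$ in Theorem 2 is due to the tree.

**Proposition 4.** *For every $\varepsilon\in(0,1]$, Problem 1 can be solved within additive error $2\rho+\varepsilon$, deterministically and in time polynomial in the input size and $1/\varepsilon$.*

## 3. Results and Discussion

### 3.1 The error is governed by the fraction of flexible elements

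Assume P ≠ NP. Theorems 1 and 2 place the best additive guarantee on instances with $\rho\le\rho_0$ between $(2+\gamma)\rho_0$ and $2.85\rho_0$. By Theorem 3, no multiplicative guarantee can take its place.

| Problem 2 | Earlier work | This paper |
|---|---|---|
| Additive guarantee | exact if $\rho=0$ [13] | $2.85\rho$ |
| NP-hard additive error, $\rho$ unrestricted | any constant below 1, from [1] | $2+\gamma$, on binary trees |
| NP-hard ratio | 1 (exact solution) [13] | every finite ratio, on binary trees |

*Table 1: Bounds for choosing a cut with multiple annotations. Errors are in nats.*

Navlakha et al. report that 11% of the yeast proteins with a MIPS complex annotation have more than one. At $\rho=0.11$, our error is below 0.32 nats. This is a worst-case bound on the objective. We have not implemented the algorithm or measured its predictive accuracy.

### 3.2 Choosing a cut is harder than scoring one

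Take $\varepsilon=\gamma\rho_0$ in Proposition 4. On instances with $\rho\le\rho_0$, error $(2+\gamma)\rho_0$ is then achievable in polynomial time for Problem 1, yet it is NP-hard for Problem 2. NP-completeness alone does not reveal this difference.

## 4. Conclusion

A cut can be matched to overlapping annotations with an error proportional to the fraction of elements in the overlaps. Unless P = NP, our guarantee cannot be improved by a factor of 1.43. We have not determined the exact constant, which lies between $2+\gamma$ and $2.85$. The value of $\gamma$ given by our proof is small.

## Appendix: Proofs of Theorems 1–3 and Proposition 4

### Proof of Theorem 1

We use three consequences of (1).

- **(P1)** The function $\psi_f$ is increasing and concave, and $\psi_f(\lambda x)\le\psi_f(x)+\ln\lambda$ for $\lambda\ge1$. The function $x\psi_f(x)$ is convex.
- **(P2)** If $f\ge g\ge0$ and $W\ge0$, then $\psi_f(x+W)-2\psi_g(x)$ is nonincreasing in $x$. Indeed, $\psi_f'(x)=\int_0^1 s/(f+sx)\,ds$ is positive and nonincreasing in both $f$ and $x$.
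- **(P3)** If $X>0$ and $W\ge0$, then $\psi_f(X+W/y)$ is convex in $y>0$. Indeed, for $a>0$ and $b\ge0$, the second derivative of $\ln(a+b/y)$ is $y^{-2}-(y+b/a)^{-2}\ge0$.

**Lemma 5.** *If $\nu$ is the actual profile of a complete labeling $D$ by batches, then $n\,VI(C_K,D)\le\Phi(K,\nu)$.*

*Proof.* Fix $\ell$ with $X_\ell>0$, and restrict attention to the nodes with $X_{\ell v}>0$. Let $u=\sum_vu_{\ell v}$. The number $X_\ell$ is the average of the numbers $X_{\ell v}u/u_{\ell v}$ with weights $u_{\ell v}/u$. Convexity of $x\psi_{f_\ell}(x)$ gives

$$X_\ell\,\psi_{f_\ell}(X_\ell)\le\sum_vX_{\ell v}\,\psi_{f_\ell}\!\left(X_{\ell v}+\frac{Y_{\ell v}}{u_{\ell v}/X_{\ell v}}\right).$$

The ratio $u_{\ell v}/X_{\ell v}$ is the average of $1/m$ over the $X_{\ell v}$ elements concerned, each taking $m$ from its batch. By (P3), the last sum in (2) is therefore at most the sum, over flexible elements, of

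$$\psi_{f_\ell}(X_{\ell v}+mY_{\ell v})-2\psi_{f_{\ell v}}(X_{\ell v}).$$

For an element in a batch of size $k$, we have $k\le X_{\ell v}$. By (P2), its term is at most $\psi_{f_\ell}(k+mY_{\ell v})-2\psi_{f_{\ell v}}(k)$. Bounding the concave function $\psi_{f_\ell}$ by its tangent at $\omega$ gives (8). □

**Lemma 6.** *Step 3 does not increase $\Phi$.*

*Proof.* Consider the processing of $v$. Charge each flexible element $e$ under $v$ the price $\chi_e$ of its batch. The actual profile at $v$ then contributes $\sum_e\chi_e$ to the affine function $\Phi$.

Let $\alpha$ be an option at $v$. Take any $j$ flexible elements of $A_\ell$ under $v$, ordered by the time they are labeled. When the $k$th from last is about to be labeled, at least $k$ of them are unlabeled. A batch of type $(\alpha,k)$ is thus available, so that element is charged at most $\operatorname{price}(\alpha,k)$.

By (5), $\sum_ez_{\alpha e}\chi_e$ is at most $x_\alpha$ times the sum of the $j$ largest charges among the eligible elements. With (6), this gives

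$$\sum_e\chi_e=\frac1{y_v}\sum_{\alpha\text{ at }v}\sum_ez_{\alpha e}\chi_e\le\sum_{\alpha\text{ at }v}\frac{x_\alpha}{y_v}\sum_{k=1}^j\operatorname{price}(\alpha,k).$$

The right side is the contribution of the fractional profile at $v$. □

**Lemma 7.** *For the random cut with its fractional profile, $\mathbb E[Y_{\ell v}\mid v\in K]\le1+\tau_v$ whenever $y_v>0$.*

*Proof.* Let $R_w$ be the sum of $(j/m)x_\alpha$ over the options with annotation $\ell$ at or below $w$. Let $R_w^\circ$ be the same sum strictly below $w$. Given that $w$ is reached, the expected sum of $u_{\ell w'}$ over the selected nodes $w'$ of its subtree is $R_w/s_w$.

Let $w_0,\dots,w_d=v$ be the path from the root. If $d=0$, then $Y_{\ell v}=0$. Otherwise, conditioning on $v\in K$ means that all children of $w_0,\dots,w_{d-1}$ are reached, and it does not affect the choices off the path. Siblings have the same value of $s$, so

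$$\mathbb E[Y_{\ell v}\mid v\in K]=\sum_{i=0}^{d-1}\frac{R^\circ_{w_i}-R_{w_{i+1}}}{s_{w_{i+1}}}.$$

Put $\theta_i=R^\circ_{w_i}/s_{w_{i+1}}$. Constraint (7) says that $\theta_i\le1$. For $1\le i<d$, we have

$$R_{w_i}/s_{w_i}\ge R^\circ_{w_i}/s_{w_i}=(1-p_{w_i})\theta_i.$$

The expectation is therefore at most $\theta_0+\sum_{i=1}^{d-1}p_{w_i}\theta_i\le1+\tau_v$. □

We now bound the mean potential in Step 2. By Lemma 7, the terms of (8) that contain $\psi'$ have nonpositive expectation. By (P1) and $k\le j\le m$,

$$\psi_{f_\ell}(\omega)-2\psi_{f_{\ell v}}(k)\le\psi_{f_\ell}(m)-2\psi_{f_{\ell v}}(j)+\ln\Big(1+\tau_v+\frac kj\Big)-2\ln\frac kj .$$

The function $\ln(1+\tau_v+r)-2\ln r$ is decreasing in $r$. Its sum over $r=1/j,\dots,j/j$ is therefore at most $j(2+J(\tau_v))$, where

$$J(t)=\int_0^1\ln(1+t+r)\,dr.$$

By (5) and (6), $\sum_{\alpha\text{ at }v}jx_\alpha$ equals $y_v$ times the number of flexible elements under $v$. Writing $P_e$ for the path from the root to $e$, we obtain

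$$\mathbb E\,\Phi\le n\cdot\mathrm{OPT}+\sum_{e\text{ flexible}}\ \sum_{v\in P_e}y_v\big(2+J(\tau_v)\big).$$

Along $P_e$, the intervals $(s_v-y_v,s_v]$ partition $(0,1]$. Also, $s_v$ is the product of $1-p_w$ over the proper ancestors of $v$, so $s_v\le\exp(-\tau_v)$. Hence $\tau_v\le\ln(1/s)$ for every $s$ in the interval of $v$, and

$$\sum_{v\in P_e}y_vJ(\tau_v)\le\int_0^1J(\ln(1/s))\,ds=\int_0^\infty J(t)\exp(-t)\,dt=:\kappa .$$

To evaluate $\kappa$, let $E_1$ be the exponential integral and put

$$G(x)=\int_0^\infty\ln(x+t)\exp(-t)\,dt=\ln x+\exp(x)E_1(x).$$

Then $G(x)=\ln x+G'(x)$, so

$$\kappa=\int_1^2G(x)\,dx=2\ln2-1+G(2)-G(1)=0.8444\ldots$$

Lemmas 5 and 6 now give $VI(C_K,D)\le\mathrm{OPT}+(2+\kappa)\rho$.

It remains to check the running time. The linear program has polynomial size and rational constraints. In Step 2, the potential is a quadratic polynomial in the indicators of the events $v\in K$. Given the choices made so far, the probability that one or two specified nodes are selected is zero or a product of factors $p_w$ and $1-p_w$. So the conditional expectations can be computed in polynomial time.

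Polynomially many bits of each logarithm suffice to keep the total numerical error in $n\,VI$ below $0.005$. If $\rho>0$, then $\rho n\ge1$, and $2+\kappa+0.005<2.85$ absorbs this error. If $\rho=0$, we use the exact algorithm of [13]. □

### Proof of Theorem 2

An instance of minimum entropy set cover consists of sets $S_s$, $s\in\mathbb Z_m$, that cover a set $X$. Its optimum $h^*\le\ln m$ is the least entropy of $\sigma(x)$, for uniform $x\in X$, over all maps $\sigma$ with $x\in S_{\sigma(x)}$. We use two published gap reductions from SAT.

**Fact A (the hardness proof of [1]).** *For each fixed $\delta>0$, a formula can be mapped in polynomial time to such an instance and a threshold $h$. If the formula is satisfiable, then $h^*\le h$. Otherwise, $h^*\ge h+1-\delta$.*

**Fact B ([14]).** *There is a constant $\beta\in(0,1)$ for which a formula can be mapped in polynomial time to a three-dimensional matching instance with three classes of $t$ points, each point lying in at most three triples. If the formula is satisfiable, there is a perfect matching. Otherwise, every matching has at most $(1-\beta)t$ triples.*

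Put $\Gamma=\beta^2/162$, $\delta=\Gamma/10$ and $\gamma=\Gamma/4$. Apply both reductions to the same formula. A point that lies in no triple would reveal the answer, so we assume there is none. The number $M$ of triples then satisfies $t\le M\le3t$.

For a family of triples, let $\operatorname{cov}(g)$ be the number of its members that contain the point $g$. Put $\Delta_+=\sum_g(\operatorname{cov}(g)-1)_+$ and $\Delta_-=\sum_g(1-\operatorname{cov}(g))_+$. The family has $t+(\Delta_+-\Delta_-)/3$ members, and deleting at most $\Delta_+$ of them leaves a matching. This matching has at least $t-\Delta_+-\Delta_-$ triples. So in the unsatisfiable case, every family satisfies

$$\sum_g|\operatorname{cov}(g)-1|\ge\beta t\ge\beta M/3. \tag{9}$$

**The tree.** The elements are the tuples $(a,i,U,g,b,j,r,x)$. Here $a,b,r\in\{1,\dots,\Lambda\}$, $i,j\in\mathbb Z_m$, $U$ is a triple, $g\in U$ and $x\in X$. Thus $n=3\Lambda^3m^2M|X|$. Choose a polynomially bounded integer $\Lambda$ with

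$$\sqrt\Lambda\ge27m^4/\delta^2\qquad\text{and}\qquad3\Lambda^{-1/2}\ln n\le\delta. \tag{10}$$

The children of the root are the *upper nodes* $(a,i,U)$. Their children are the *lower nodes* $(a,i,U,g,b,j)$. The children of a lower node are its *bundles*, obtained by also fixing $r$. Each bundle is a copy of $X$.

To make the tree binary, order the children of the root and of each upper and lower node. Then insert nodes for the unions of the first two children, the first three, and so on. We call these unions *prefixes*, and we count the whole node as one of its prefixes. The *share* $\theta$ of a prefix is the fraction of the children that it contains. Inside each bundle, use any binary tree.

Let $P$ be the uniform distribution on the elements. An upper node has mass $u=1/(\Lambda mM)$, and a lower node has mass $w=u/(3\Lambda m)$.

**The annotations.** Let $g_U$ be the point of $U$ in the first class, and let $\deg(g_U)$ be the number of triples containing it. The element $(a,i,U,g,b,j,r,x)$ has

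- the *upper annotations* $(a,g_U,d,s)$ with $1\le d<\deg(g_U)$ and $x\in S_{s+i}$;
- the *lower annotations* $(a,i,g,b,s)$ with $x\in S_{s+j}$.

On this element, such an annotation *names* the index $s+i$ or $s+j$, respectively. The named set always contains $x$.

Put $\pi(\ell)=u$ for upper annotations and $\pi(\ell)=w$ for lower ones. The two totals are $(M-t)/M$ and $t/M$, so $\pi$ is a probability distribution. Since each point lies in at most three triples,

$$P(A_\ell)\le3m\,\pi(\ell). \tag{11}$$

Consider any solution $(C,D)$, and let $P_D$ be the distribution of the chosen annotations. For an element $e$ in cluster $c$ with chosen annotation $\ell$, let $p_e$ be the fraction of $c$ labeled $\ell$, and put $\lambda_e=\pi(\ell)/P(c)$. The identity $VI=2H(D\mid C)+H(C)-H(D)$ becomes

$$VI(C,D)=\mathbb E_e\big[2\ln(1/p_e)+\ln\lambda_e\big]+\mathrm{KL}(P_D\,\|\,\pi). \tag{12}$$

We call the expression in brackets the *cost* of $e$.

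**Satisfiable formulas.** Take a perfect matching and an optimal map $\sigma$.

If $U$ is in the matching, select all lower nodes under each $(a,i,U)$. Label their elements by lower annotations with $s=\sigma(x)-j$.

If $U$ is not in the matching, select each $(a,i,U)$ itself. Label its elements by $(a,g_U,d_U,\sigma(x)-i)$, where $d_U$ numbers the $\deg(g_U)-1$ triples through $g_U$ that are outside the matching.

Summing over the shifts $i$ or $j$ shows that $P_D=\pi$. Every $\lambda_e$ equals 1, and the labels within each cluster have entropy $h^*$. By (12),

$$\mathrm{OPT}\le2h^*. \tag{13}$$

**Unsatisfiable formulas.** Take any solution. Replace each selected prefix of share at most $\Lambda^{-1/2}$ by the children it contains. This refines the clustering on a set of mass at most $3\Lambda^{-1/2}$. By the triangle inequality and (10), the value changes by at most $3\Lambda^{-1/2}\ln n\le\delta$. We bound the value of the new solution in three steps.

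*Step 1: annotations at the wrong level are expensive.* Call an element *aligned* if it has an upper annotation and its cluster is a prefix of an upper node, or it has a lower annotation and its cluster is a prefix of a lower node. In that case $\lambda_e=1/\theta$, where $\theta$ is the share of its cluster.

Masses at consecutive levels differ by a factor of at least $\Lambda$, and all remaining shares exceed $\Lambda^{-1/2}$. So an unaligned element has $\lambda_e\ge\Lambda^{1/2}$ or $\lambda_e\le\Lambda^{-1/2}$. In the first case use $p_e\le1$. In the second use $p_e\le3m\lambda_e$, which follows from (11). Either way, the cost is at least

$$\tfrac12\ln\Lambda-2\ln(3m)\ge1+2\ln(m/\delta). \tag{14}$$

*Step 2: every cluster pays for a set cover.* Put $\zeta_e=\ln(1/\theta)$ for aligned elements and $\zeta_e=1$ for the others.

Let $c$ be a cluster that is a prefix of an upper or lower node. Let $Q(s)$ be $\delta/m$ plus the fraction of $c$ that is aligned and names $s$, so that $\sum_sQ(s)\le1+\delta$. If $e\in c$ names $s_e$, its cost is at least $2\ln(1/Q(s_e))+\zeta_e$. For aligned $e$ this holds because $p_e\le Q(s_e)$. For unaligned $e$ it follows from (14).

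The coordinate $x$ is uniform on $c$. Let $\sigma(x)$ maximize $Q$ among the indices of the sets containing $x$. Gibbs' inequality gives

$$\mathbb E_{e\in c}\ln\frac1{Q(s_e)}\ge\mathbb E_x\ln\frac1{Q(\sigma(x))}\ge h^*-\ln(1+\delta)\ge h^*-\delta .$$

In every other cluster, all elements are unaligned and cost at least $1+2h^*$ by (14). The mean cost is therefore at least $2h^*-2\delta+\mathbb E\zeta_e$.

*Step 3: the cut pays for a matching.* Call an upper node *kept* if the cut contains one of its prefixes of share greater than $1/2$, and *opened* otherwise. Call an element *deviant* if it has a lower annotation under a kept node, or an upper annotation under an opened node. Let $\eta$ be the mass of the deviant elements.

We claim that $\mathbb E\zeta_e\ge\eta/2$. Under an opened node, a deviant element is either unaligned or in a prefix of share at most $1/2$. So it has $\zeta_e\ge\ln2>1/2$.

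Now take a kept node whose selected prefix has share $\theta$. Every element of the prefix has $\zeta_e\ge1-\theta$. The deviant ones are unaligned, so they have $\zeta_e=1\ge(1-\theta)+1/2$. The terms $1-\theta$ contribute $\theta(1-\theta)u$ in total, which is at least half the mass of the node outside the prefix. This proves the claim.

For each $(a,i,g)$, the lower annotations $(a,i,g,\cdot,\cdot)$ form a block of $\pi$-weight $u/3$. Let $\operatorname{cov}_{a,i}(g)$ count the opened nodes $(a,i,U)$ with $g\in U$. Without deviant elements, the block would have $P_D$-weight $(u/3)\operatorname{cov}_{a,i}(g)$. Each deviant element changes the weight of one block by its own mass. By (9),

$$\|P_D-\pi\|_1\ge\frac u3\sum_{a,i,g}|\operatorname{cov}_{a,i}(g)-1|-\eta\ge\frac\beta9-\eta .$$

Pinsker's inequality and $\beta/9\le1/2$ now give

$$\mathbb E\zeta_e+\mathrm{KL}(P_D\,\|\,\pi)\ge\frac\eta2+\frac12\Big(\frac\beta9-\eta\Big)_+^2\ge\frac12\Big(\frac\beta9\Big)^2=\Gamma .$$

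Allowing for the initial change of at most $\delta$, we conclude that

$$\mathrm{OPT}\ge2h^*+\Gamma-3\delta. \tag{15}$$

By Fact A, the gap between (13) and (15) is at least $2+\Gamma-5\delta=2+2\gamma$. This proves the theorem for $\rho_0=1$.

**Smaller values of $\rho_0$.** Add $\lceil n(1/\rho_0-1)\rceil$ fixed elements that share one new annotation. Arrange them in a binary tree, and join it to the old tree under a new root. The old elements now form a fraction $\rho'\le\rho_0$ of all elements, and $\rho'\to\rho_0$ as $n\to\infty$.

For a cut below the new root, VI is the weighted average of its values on the two parts, and the new part can attain 0. The cut at the new root has value $H(D)$, which is at least $\rho'$ times the value of the cut at the old root. So the optimum is multiplied by exactly $\rho'$. The gap becomes $(2+2\gamma)\rho'$, which exceeds $(2+\gamma)\rho_0$ once $\Lambda$ is large enough. □

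### Proof of Theorem 3

For hardness, use the preceding construction, without padding, with $m=|X|=1$. Then $h^*=0$, and each element has one lower annotation and at most two upper ones. By (13) and (15), the optimum is 0 for satisfiable formulas and at least $\Gamma-3\delta\ge\gamma$ for the others.

Now suppose every element has at most two annotations. A solution has value 0 exactly when each selected node uses a single annotation and these annotations are distinct. Let $K_0$ consist of the highest nodes whose leaves share an annotation. It is a node-cut, and every cut of value 0 lies at or below it.

For each $v\in K_0$, fix a shared annotation $\ell_v$. If a solution of value 0 uses $\ell_v$ under $v$, we may instead select $v$ and give $\ell_v$ to all its leaves, and the value remains 0. Otherwise, every leaf under $v$ takes its other annotation. This is possible only if those annotations exist and the resulting classes are leaf sets of nodes.

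Each $v\in K_0$ thus has at most two alternatives. We must choose one per node so that no two nodes use a common annotation. This is an instance of 2-SAT. □

### Proof of Proposition 4

For an element $e$ in cluster $c$ and a set $S\ni e$, put

$$a_e(S)=\ln\frac{|c|\,|S|}{|c\cap S|^2}\ge0.$$

Then $n\,VI(C,D)=\sum_ea_e(S_e)$, where $S_e$ is the class of $e$ in $D$.

**Relaxation.** We seek a distribution $\mu_\ell$ on the subsets of each $A_\ell$, subject to $\sum_\ell\sum_{S\ni e}\mu_\ell(S)=1$ for every $e$. We minimize $\sum_e\bar a_e$, where

$$\bar a_e=\sum_\ell\sum_{S\ni e}\mu_\ell(S)a_e(S).$$

The minimum is at most $n$ times the optimum of Problem 1.

Separation for the dual program amounts to minimizing $\varphi(|S|)-2\sum_c\varphi(|S\cap c|)$ plus a linear function of $S\subseteq A_\ell$. For given sizes $|S\cap c|$, sorting finds the best set. A dynamic program over the clusters, tracking $|S|$, finds the best sizes. After rounding the logarithms, the ellipsoid method [6] therefore yields an optimal solution of polynomial support.

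**Rounding.** Put $\delta=\varepsilon/6$, $N=\lceil n/\delta^2\rceil$ and $B=2\ln(n/\delta)$. Independently for each $\ell$, start with a budget of $N$. While the remaining budget $r$ is positive, draw $k$ uniformly from $\{1,\dots,r\}$, draw $S$ from $\mu_\ell$, record the *piece* $(\ell,S,k)$, and subtract $k$ from the budget.

For flexible $e$, let $t_e$ be the minimum of $B$ and the scores $a_e(S)+2\ln(N/k)$ of the pieces containing $e$. If $t_e<B$, give $e$ the annotation of a best piece. Otherwise give it any of its annotations.

A fixed element $e$ lies in every piece of its annotation. For such an element, put $t_e=\sum(k/N)a_e(S)$ over those pieces, so that $\mathbb Et_e=\bar a_e$.

We first show that every outcome satisfies

$$n\,VI(C,D)\le\sum_et_e+\sum_{\text{pieces}}\frac kN|S|-n+2\delta n. \tag{16}$$

Summing over the pieces of $\ell$ with $S\ne\emptyset$, define

$$Q_{c\ell}=\frac\delta n+\sum\frac kN\frac{|S\cap c|}{|c|},\qquad R_{c\ell}=\frac\delta n+\sum\frac kN\frac{|S\cap c|}{|S|}.$$

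If $e\in c$ receives $\ell$, then $-\ln(Q_{c\ell}R_{c\ell})\le t_e$. For flexible $e$, this follows by keeping only its best piece or only the terms $\delta/n$. For fixed $e$, it follows from concavity of the logarithm.

Let $D_\ell$ be the class of $\ell$, and suppose $x=|c\cap D_\ell|>0$. Two applications of $\ln y\le y-1$ give

$$x\ln\frac{|c|\,|D_\ell|}{x^2}\le-x\ln(Q_{c\ell}R_{c\ell})+Q_{c\ell}|c|+R_{c\ell}|D_\ell|-2x.$$

Sum this over the at most $n$ such pairs $(c,\ell)$. The terms $Q_{c\ell}|c|$ total at most $\delta n+\sum_{\text{pieces}}(k/N)|S|$. The terms $R_{c\ell}|D_\ell|$ total at most $(1+\delta)n$. This proves (16).

**Expected value.** The sum over pieces in (16) has expectation $n$. It remains to bound $\mathbb Et_e$ for flexible $e$.

Let $0=h(0)\le h(1)\le\dots\le h(N)\le1$. Let $g(r)$ be the expectation of $\prod(1-h(k))$ over the pieces generated from a budget $r$. Then $g(0)=1$ and

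$$rg(r)=\sum_{k=1}^r(1-h(k))g(r-k).$$

Subtracting the same identity for $r-1$ gives

$$r\big(g(r-1)-g(r)\big)=\sum_{k=1}^r\big(h(k)-h(k-1)\big)g(r-k).$$

The right side is nonnegative, so $g$ is nonincreasing. The right side is therefore at least $h(r)g(r-1)$, and it follows that

$$g(N)\le\prod_{k=1}^N\Big(1-\frac{h(k)}k\Big)\le\exp\Big(-\sum_{k=1}^N\frac{h(k)}k\Big). \tag{17}$$

Fix $0\le z<B$. For each $\ell$, apply (17) with

$$h(k)=\mu_\ell\{S\ni e:\ a_e(S)+2\ln(N/k)\le z\}.$$

A set $S\ni e$ is counted when $k\ge y$, where $y=N\exp((a_e(S)-z)/2)\ge1/\delta$. Its harmonic sum satisfies

$$\sum_{y\le k\le N}\frac1k\ge\ln\frac N{y+1}\ge\frac{z-a_e(S)}2-\delta.$$

The weights $\mu_\ell(S)$ with $S\ni e$ sum to 1, and different annotations are independent. Hence

$$\Pr[t_e>z]\le\exp\big(\delta-(z-\bar a_e)/2\big).$$

Integrating the smaller of this bound and 1 gives $\mathbb Et_e\le\bar a_e+2\delta+2$. The right side of (16) thus has expectation at most $\sum_e\bar a_e+(2\rho+4\delta)n$.

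**Derandomization.** Fix the pieces one at a time by conditional expectations applied to the right side of (16). Each choice has polynomially many outcomes. For flexible $e$, the variable $t_e$ takes polynomially many values, and the recurrence for $g$ gives its conditional tail probabilities. The other terms are linear in the pieces. The remaining allowance of $2\delta$ covers the rounding of logarithms. □
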